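\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\done}{\hfill\rule{.1in}{.1in}\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{The Worst-Case Convergence Rate of the\\ Structurally Unbalanced Altafini Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how slowly the discrete-time Altafini model can converge to zero when there are $n$ agents and every nonzero weight has modulus at least $\beta$. Two answers are given. (1) If every neighbor graph is strongly connected and structurally unbalanced, then for all $n\ge2$ and all feasible $\beta$ the worst-case rate is exactly the largest real eigenvalue of an explicit $n\times n$ matrix. A periodic sequence attains it. (2) If the two properties hold only jointly, over successive windows of $p$ steps, and $\beta\le1/3$, then the gap between the worst-case rate and $1$ is determined up to absolute constant factors. It has order $\beta^{(n-1)p+1}/p$ when $p\le1/\beta$, and order $\beta^{(n-1)p}(\log_{1/\beta}p)/p^2$ when $p>1/\beta$. The convergence guarantee in (2) does not need strong connectivity. It holds whenever no window leaves a structurally balanced group of agents without outside influence.
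\end{abstract}

\section{Introduction}

In Altafini's model of opinion dynamics \cite{altafini}, an agent averages its own opinion with the opinions of its friends and the negated opinions of its adversaries. The limit behavior of the discrete-time model on time-varying signed digraphs has been studied extensively \cite{meng,lift,xia,liu,rai}, as has an extension to complex gains \cite{wang}.

Liu, Chen, Ba\c{s}ar and Belabbas \cite{liu} showed that, under repeated joint strong connectivity, the model is uniformly exponentially stable exactly when the graph sequence is repeatedly jointly structurally unbalanced. For the case in which each graph is strongly connected and unbalanced, their Proposition 3 bounds the rate by
\begin{equation}\label{old}
1-\frac{\bar\delta\beta^2}{4\bar p^*}.
\end{equation}
Here $\beta$ bounds the moduli of the nonzero weights from below. The other two parameters belong to the lifted consensus process on $2n$ vertices due to Hendrickx \cite{lift}: $\bar\delta$ is a lower bound on its absolute probabilities, and $\bar p^*\le 2n$ is a path length. No matching example is given in \cite{liu}, which leaves several questions. What is the best rate that these hypotheses guarantee? How does it deteriorate when they hold only over windows of $p$ steps? How much does strong connectivity contribute?

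The closest quantitative work concerns unsigned consensus. The order of the worst-case convergence time is known for doubly stochastic weights \cite{noot}, and exponentially slow examples are known without double stochasticity \cite{ot}. Angeli and Bliman \cite{ab} bound the contraction rate tightly by a Perron eigenvalue, given lower bounds on the influence along spanning trees. Further upper bounds appear in \cite{cma,nl,cb}, and the connection with the joint spectral radius is examined in \cite{om}. These upper bounds can be applied to the lifted process when their hypotheses hold. We know of no earlier determination of the worst-case rate of the signed model in terms of $n$, $\beta$ and $p$.

This paper makes three contributions. First, it finds the exact worst-case rate under the hypotheses of (\ref{old}). Second, for $\beta\le1/3$ and windows of any length, it finds the gap between that rate and $1$ up to absolute constants. The answer contains a logarithmic factor, which disappears if the windows are required to slide. Third, it proves the guarantee for windows without strong connectivity. This covers jointly rooted sequences with unbalanced roots, a part of the time-varying rooted case raised in \cite{liu}.

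Several tools are borrowed. Besides the lifting of \cite{lift}, we certify a joint spectral radius by a norm \cite{rs}, sort the opinions and examine the cuts between them as in \cite{noot}, and follow the growth of neighbor sets as in \cite{cma}. The new ingredients are the extremal matrix and its norm, an amortized count of the times at which the cuts are crossed, and a schedule that matches this count.

Section \ref{model} describes the model and Section \ref{main} states the results. Section \ref{analysis} proves them. Section \ref{discuss} compares switching networks with fixed ones, and Section \ref{ending} concludes.

\subsection{Preliminaries}

Let $[n]=\{1,\dots,n\}$. A prime denotes transposition, $\one$ is the all-ones vector, $\|\cdot\|$ is the infinity norm, and $|A|$ is the entrywise modulus of $A$. The graph of $A$ has an arc from $j$ to $i$, carrying the sign of $a_{ij}$, when $a_{ij}\ne0$. A union of signed digraphs keeps parallel arcs of opposite signs.

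A signed digraph is {\em structurally balanced}, or simply balanced, if there are signs $b_i\in\{1,-1\}$ such that every arc from $j$ to $i$ has sign $b_ib_j$. A {\em balanced source} is a nonempty set of vertices that no arc enters from outside and that induces a balanced subgraph. A strongly connected unbalanced graph has no balanced source. Neither does a rooted graph whose roots induce an unbalanced subgraph.

A {\em signed permutation matrix} is a matrix $\Pi$ for which $|\Pi|$ is a permutation matrix. Conjugating a family of matrices by one such $\Pi$ does not affect the connectivity or the balance of the union of their graphs.

\section{The Model and Its Worst-Case Rate}\label{model}

The opinions of $n\ge2$ agents evolve by
\begin{equation}\label{sys}
x(t+1)=A(t)x(t),\qquad t=0,1,2,\dots,
\end{equation}
and $\G(t)$ denotes the graph of $A(t)$. The following assumption from \cite{liu} is in force throughout.

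\begin{assumption}\label{as}
Each $A(t)$ has a positive diagonal, $|A(t)|$ is row stochastic, and all nonzero entries of $|A(t)|$ are at least $\beta>0$.
\end{assumption}

We always take $\beta\le1/2$, since otherwise no agent can listen to another. The {\em rate} of a sequence is $\limsup_{t\to\infty}\|A(t-1)\cdots A(0)\|^{1/t}$.

Fix an integer $p\ge1$. For $w\ge0$, {\em window} $w$ consists of the steps $wp,\dots,wp+p-1$, and its graph is the union of the corresponding $\G(t)$. Let $\rho(n,\beta,p)$ be the supremum of the rate over all sequences in which the graph of every window is strongly connected and unbalanced. Apart from a finite initial segment, these are the exponentially stable sequences of Theorem 2 in \cite{liu}, with the window length specified.

\section{Main Results}\label{main}

\subsection{The Exact Rate for Windows of Length One}

An agent has at most $m=\lfloor1/\beta\rfloor$ neighbors, itself included. Put
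$$\alpha=1-(m-1)\beta\ge\beta,\qquad j_k=n-(n-k+1)(m-1).$$
Define the $n\times n$ matrix $L$ by
\begin{equation}\label{L}
(Ly)_k=\alpha y_{j_k}+\beta\sum_{i=1}^{m-2}y_{j_k+i}+\beta y_{k+1},\qquad k\in[n],
\end{equation}
with the conventions $y_j=y_1$ for $j<1$ and $y_{n+1}=-y_n$. For example, if $n=5$ and $1/4<\beta\le1/3$, then
$$L=\begin{bmatrix}
1-\beta&\beta&0&0&0\\
1-\beta&0&\beta&0&0\\
1-\beta&0&0&\beta&0\\
1-2\beta&\beta&0&0&\beta\\
0&0&1-2\beta&\beta&-\beta
\end{bmatrix}.$$
The coordinates of $L$ stand for the ranks of the opinions in decreasing order of modulus. The agents exchange ranks as time passes.

\begin{theorem}\label{exact}
Let $n\ge2$ and $0<\beta\le1/2$, and let $\lambda$ be the largest real eigenvalue of $L$. If every $\G(t)$ is strongly connected and unbalanced, then
$$\|x(t)\|\le n\lambda^t\|x(0)\|,\qquad t\ge0.$$
Some periodic sequence of this kind has rate $\lambda$. Hence $\rho(n,\beta,1)=\lambda$.
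\end{theorem}

\begin{corollary}\label{size}
If $\beta\le1/3$, then
$$\frac{1-\beta}{1+\beta}\,2\beta^n\le1-\lambda\le\frac{2\beta^n}{1-\beta}.$$
If $1/3<\beta\le1/2$ and $\mu=\beta/(1-\beta)$, then $2\beta\mu^{n-1}/n^2\le1-\lambda\le2\beta\mu^{n-1}$.
\end{corollary}

In particular, $\lim_{n\to\infty}(1-\lambda)^{1/n}$ jumps from $1/3$ to $1/2$ as $\beta$ passes $1/3$.

\subsection{Windows of Arbitrary Length}

Define
\begin{equation}\label{eta}
h=\min_{g\in\{0,1,\dots,p-1\}}\Big(\beta^{g+1}+\frac gp\Big),\qquad \eta=\beta^{(n-1)p}\,h.
\end{equation}

\begin{theorem}\label{block}
Let $n\ge2$ and $p\ge1$.
\begin{enumerate}
\item[(a)] If $\beta\le1/2$ and no window graph has a balanced source, then
$$\|x(kp)\|\le2(1-\eta/13)^k\|x(0)\|,\qquad k\ge0.$$
\item[(b)] If $\beta\le1/3$, there is a sequence whose window graphs are all strongly connected and unbalanced, and whose rate $\rho$ satisfies $\rho^p\ge1-100\eta$.
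\end{enumerate}
Consequently, $\eta/13\le1-\rho(n,\beta,p)^p\le100\eta$ for $\beta\le1/3$.
\end{theorem}

No further window can be admitted in part (a). If a window has a balanced source, its matrix product has eigenvalue $1$, so repeating that window prevents convergence to zero. Part (b) shows that, for $\beta\le1/3$, strong connectivity enlarges the worst-case gap by at most an absolute factor.

\begin{corollary}\label{order}
For $n\ge2$, $p\ge1$ and $\beta\le1/3$, up to absolute constant factors,
$$1-\rho(n,\beta,p)\asymp
\begin{cases}
\dfrac{\beta^{(n-1)p+1}}{p},&p\le1/\beta,\\[3mm]
\dfrac{\beta^{(n-1)p}\log p}{p^2\log(1/\beta)},&p>1/\beta.
\end{cases}$$
\end{corollary}

The second regime arises from the freedom to place the interactions anywhere in a window. By letting them drift later and later, a sequence gains a factor $\beta^g$ for a period proportional to $p/g$. It must then pay to move them back to the start of the window. These are the two terms in (\ref{eta}). Sliding windows remove this freedom.

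\begin{theorem}\label{slide}
Let $n\ge2$, $p\ge1$ and $\eta_0=\beta^{(n-1)p+1}$.
\begin{enumerate}
\item[(a)] If $\beta\le1/2$ and no union of $p$ consecutive graphs has a balanced source, then $\|x(kp)\|\le2(1-\eta_0/13)^k\|x(0)\|$ for all $k\ge0$.
\item[(b)] If $\beta\le1/3$, there is a sequence in which every such union is strongly connected and unbalanced, and whose rate $\rho$ satisfies
$$\rho^p\ge1-\frac{2\eta_0}{1-\beta^{2p-1}}\ge1-3\eta_0.$$
\end{enumerate}
\end{theorem}

\section{Analysis}\label{analysis}

\subsection{An Extremal Norm}

The index blocks $\{j_k,\dots,j_k+m-2\}$ in (\ref{L}) are consecutive and disjoint, and together they cover $1,\dots,n-1$. The $k$th block ends at $n-1-(n-k)(m-1)\le k-1$. For $j\in[n-1]$, let $\kappa(j)\ge j+1$ be the row whose block contains $j$. The matrix $Q=|L|$ is stochastic, its nonzero entries are at least $\beta$, and it differs from $L$ only in the entry $L_{nn}=-\beta$.

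A square matrix is {\em fully indecomposable} if, for $0<l<n$, any $l$ of its columns have nonzero entries in at least $l+1$ rows \cite{br}. This property is invariant under separate permutations of rows and columns. For a matrix with no zero on the diagonal, it says that an arc leaves every nonempty proper vertex set, so it is equivalent to strong connectivity.

Also, a matrix $A$ with positive diagonal has a balanced graph if and only if $B_1AB_2\ge0$ for some diagonal sign matrices $B_1,B_2$. Indeed, the positive diagonal forces $B_1=B_2$.

\begin{lemma}\label{realize}
There is a signed permutation matrix $\Pi$ such that $\Pi L$ satisfies Assumption \ref{as} and has a strongly connected, unbalanced graph.
\end{lemma}

{\bf Proof:} Let $T$ be a nonempty proper set of columns, with largest element $b$. It meets the rows $j-1$ for $j\in T\setminus\{1\}$. It also meets one further row, namely $\kappa(b)$ if $b<n$, and $n$ if $b=n$. If $1\in T$, let $a<n$ be maximal with $[a]\subseteq T$. Then $T$ meets row $a$ too, and this row has not yet been counted. So $L$ is fully indecomposable.

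By Hall's theorem, its rows can be permuted to make all diagonal entries nonzero, and their signs can then be changed to make these entries positive. This defines $\Pi$ and gives strong connectivity.

Consider the bipartite graph on rows and columns formed by the positive entries of $L$. Each column $j\ge2$ is joined through row $j-1$ to a smaller column, and row $n$ is joined to column $n-1$. This graph is therefore connected, and $B_1LB_2\ge0$ would force $B_1=B_2=\pm I$. That contradicts $L_{nn}<0$.
\done

\begin{lemma}\label{vector}
We have $1-\beta\le\lambda<1$, and there is a positive vector $\xi$ such that $\xi'L=\lambda\xi'$,
\begin{equation}\label{flux}
(1-\lambda)\,\xi'\one=2\beta\xi_n,
\end{equation}
and $\beta\xi_{j-1}\ge\alpha\xi_j$ for $2\le j\le n$. In particular, $\xi_1\ge\dots\ge\xi_n$.
\end{lemma}

{\bf Proof:} The matrix $L+\beta I$ is nonnegative. It is irreducible, because its superdiagonal is positive and each row $k\ge2$ has a positive entry to the left of the diagonal. The Perron--Frobenius theorem supplies $\lambda$ and $\xi$. The first column gives $\lambda\ge L_{11}=1-\beta$. Multiplying $\xi'L=\lambda\xi'$ by $\one$ gives (\ref{flux}), so $\lambda<1$.

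If $m=2$, summing the first $j-1$ columns gives
\begin{equation}\label{two}
\beta\xi_{j-1}-\alpha\xi_j=(1-\lambda)\sum_{i<j}\xi_i>0.
\end{equation}
If $m\ge3$, then $\alpha\le1-2\beta$, and we use downward induction on $j$. Column $n$ gives $\beta\xi_{n-1}=(\lambda+\beta)\xi_n\ge\xi_n$. For $2\le j<n$, the induction hypothesis gives $\alpha\xi_{\kappa(j)}\le\beta\xi_j$. Column $j$ then gives
$$\beta\xi_{j-1}\ge\lambda\xi_j-\alpha\xi_{\kappa(j)}\ge(1-2\beta)\xi_j\ge\alpha\xi_j.$$
\done

Let $\one_l$ be the indicator vector of the last $l$ coordinates.

\begin{lemma}\label{layer}
Let $P$ be stochastic and fully indecomposable, with nonzero entries at least $\beta$. Then $\xi'P\one_l\ge\xi'Q\one_l$ for all $l\in[n-1]$.
\end{lemma}

{\bf Proof:} Give row $k$ a list of $m$ slots. The first $m-1$ cost $\beta\xi_k$ each, and the last costs $\alpha\xi_k$. Call the first slot of a row {\em primary} and the others {\em secondary}. If row $k$ of $P$ has $e$ nonzero entries in the last $l$ columns, let it occupy its first $e$ slots. Those entries sum to at least $e\beta$, and they sum to $1$ if $e=m$. Thus $\xi'P\one_l$ is at least the cost of the occupied slots.

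By full indecomposability, at least $l+1$ primary slots are occupied. Since each column has at least two nonzero entries, at least $2l$ slots are occupied in all.

By Lemma \ref{vector}, listing the secondary slots of row $n$, then those of row $n-1$, and so on, puts them in nondecreasing order of cost. The first $l-1$ of them lie in rows numbered at least $n-l+2$. Each therefore costs no more than any primary slot in a row $k<n-l$. So nothing is gained by using more than $l+1$ primary slots. The total cost is at least that of the primary slots of rows $n-l,\dots,n$ together with the first $l-1$ secondary slots.

This last quantity equals $\xi'Q\one_l$. The primary slots account for the $l$ superdiagonal entries and for $Q_{nn}$. The secondary slots account for the entries $Q_{\kappa(j),j}$ with $j=n-1,\dots,n-l+1$.
\done

{\bf Proof of Theorem \ref{exact}:} For $x\in\R^n$, let $y$ list the moduli of its entries in nonincreasing order, and set $V(x)=\xi'y$. Let $A$ satisfy Assumption \ref{as} and have a strongly connected, unbalanced graph. Choose signed permutation matrices such that $y=\Pi_1x$ and $\Pi_2Ax$ is nonnegative and nonincreasing. Put $F=\Pi_2A\Pi_1^{-1}$ and $P=|F|$.

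Then $P$ satisfies the hypotheses of Lemma \ref{layer}, and $F$ has a negative entry because the graph is unbalanced. Since $\xi$ and $y$ are nonincreasing,
$$V(Ax)=\xi'Fy\le\xi'Py-2\beta\xi_ny_n.$$
Now $y=y_1\one-\sum_{l=1}^{n-1}(y_{n-l}-y_{n-l+1})\one_l$, so Lemma \ref{layer} gives $\xi'Py\le\xi'Qy$. Therefore
$$V(Ax)\le\xi'Qy-2\beta\xi_ny_n=\xi'Ly=\lambda V(x).$$
The stated bound follows from $\xi_1\|x\|\le V(x)\le n\xi_1\|x\|$.

For attainment, take $\Pi$ from Lemma \ref{realize} and let $A(t)=\Pi^t(\Pi L)\Pi^{-t}$. This sequence is periodic and satisfies the hypotheses. Moreover, $A(t-1)\cdots A(0)=\Pi^tL^t$ has norm at least $\lambda^t$.
\done

\subsection{Upper Bounds on the Rate for General Windows}

From now on, $\eps=\beta^p$. Following \cite{lift}, write $A=A^+-A^-$ for the decomposition into positive and negative parts, and put
$$z=\begin{bmatrix}x\\-x\end{bmatrix},\qquad
\bar A=\begin{bmatrix}A^+&A^-\\A^-&A^+\end{bmatrix}.$$
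Then $z(t+1)=\bar A(t)z(t)$. Each $\bar A(t)$ is stochastic, has a positive diagonal, and has nonzero entries at least $\beta$.

Call $i$ and $i+n$ {\em opposite} vertices, and call a nonempty subset of $[2n]$ {\em consistent} if it contains no opposite pair. A consistent set specifies a group of agents and a sign for each. If no lifted arc enters the set during some interval, that group is a balanced source of the union over the interval.

Given a set $S$ at time $T$, define its {\em trace} backward in time. Put $S[T]=S$, and let $S[t]$ consist of the vertices with an arc to $S[t+1]$ in the graph of $\bar A(t)$. Thus $S[t]\supseteq S[t+1]$. If $e(t)\ge0$ and $e(t+1)=\bar A(t)e(t)$, then
\begin{equation}\label{trace}
\sum_{i\in S[t+1]}e_i(t+1)\ge\beta\sum_{i\in S[t]}e_i(t),\qquad
\max_{i\in S[t+1]}e_i(t+1)\ge\beta\max_{i\in S[t]}e_i(t).
\end{equation}

Assume that no window graph has a balanced source. Put $Y_w=\|x(wp)\|$ and $\Delta_w=Y_w-Y_{w+1}\ge0$. Let $d_1(w)\le\dots\le d_{2n}(w)$ be the sorted entries of $Y_w\one-z(wp)$, and let $D_k(w)=d_1(w)+\dots+d_k(w)$. Note that $D_1(w)=0$ and $d_{n+1}(w)\ge Y_w$.

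At time $(w+1)p$, choose consistent sets $S_1\subset\dots\subset S_n$ such that $S_k$ indexes $k$ largest entries of $z$. Some arc enters $S_k$ during window $w$. Let $wp+\tau_k(w)$ be the last step of the window at which this happens. For $k<n$, let $\chi_k(w)=1$ if $\tau_k(w)>\tau_{k+1}(w)$, and $\chi_k(w)=0$ otherwise.

\begin{lemma}\label{window}
For every window $w$,
\begin{align}
D_k(w+1)+k\Delta_w&\ge\eps D_{k+1}(w)+\eps\chi_k(w)d_{k+2}(w),&&k\in[n-1],\label{a}\\
d_k(w+1)+\Delta_w&\ge\eps d_{k+1}(w),&&k\in[n],\label{b}\\
\Delta_w&\ge\beta^{\tau_1(w)+1}D_2(w),\label{c}\\
D_n(w+1)+n\Delta_w&\ge2\beta^{p-\tau_n(w)}Y_w.\label{d}
\end{align}
\end{lemma}

{\bf Proof:} Apply (\ref{trace}) to $e(t)=Y_w\one-z(t)$, which is nonnegative for $t\ge wp$. At the end of the window, the sum of $e$ over $S_k$ is $D_k(w+1)+k\Delta_w$, and its maximum over $S_k$ is $d_k(w+1)+\Delta_w$.

The trace of $S_k$ has at least $k+1$ elements at time $wp$. This proves (\ref{b}), and also (\ref{a}) when $\chi_k(w)=0$. If $\chi_k(w)=1$, no arc enters $S_{k+1}$ at step $wp+\tau_k(w)$. The trace of $S_k$ therefore becomes exactly $S_{k+1}$ at that step, and it grows again at step $wp+\tau_{k+1}(w)$. It reaches at least $k+2$ elements, which proves (\ref{a}).

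The value at the single vertex of $S_1$ does not change after step $wp+\tau_1(w)$. Applying (\ref{trace}) only to that step and the preceding ones gives (\ref{c}).

Finally, the trace of $S_n$ has more than $n$ elements at time $wp+\tau_n(w)$. It contains an opposite pair, on which $e$ sums to $2Y_w$. This gives (\ref{d}).
\done

{\bf Proof of Theorem \ref{block}(a):} Fix $K\ge2n-2$, and put $Y=Y_K$ and $\Lambda=Y_0-Y_K=\sum_{w<K}\Delta_w$. Let $M$ range over $n-1,\dots,K-1$, and define
$$g_M=\tau_1(M)-\tau_n(M-n+1).$$
Let $N$ be the number of windows $w$ with $n-1\le w\le K-n$ and $\tau_1(w)>\tau_n(w)$. Grouping the terms of $\sum_Mg_M$ by window gives
\begin{equation}\label{count}
\sum_Mg_M\le p(N+n-1).
\end{equation}
We show that small values of $g_M$ force a loss of norm, and that a large $N$ does too.

First, chain (\ref{a}) for $k=2,\dots,n-1$ with $w=M-k+1$, dropping the last terms. Then use (\ref{d}) with $w=M-n+1$. The result is
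$$D_2(M)+\sum_{k=2}^nk\eps^{k-2}\Delta_{M-k+1}\ge2\eps^{n-1}\beta^{-\tau_n(M-n+1)}Y.$$
Multiply by $\beta^{\tau_1(M)+1}\le1/2$ and use (\ref{c}) and $\eps\le1/2$. This gives
$$\sum_{k=1}^nk2^{1-k}\Delta_{M-k+1}\ge2\eps^{n-1}\beta^{g_M+1}Y.$$
Since $\sum_{k\ge1}k2^{1-k}=4$, summation over $M$ yields
\begin{equation}\label{first}
\eps^{n-1}Y\sum_M\beta^{g_M+1}\le2\Lambda.
\end{equation}

Second, multiply (\ref{a}) with $w=M-k+1$ by $\eps^{k-1}$ and sum over $k\in[n-1]$. The $D$ terms telescope. As $D_1=0$ and $D_n\ge0$,
$$\sum_{k=1}^{n-1}k\eps^{k-1}\Delta_{M-k+1}\ge\sum_{k=1}^{n-1}\eps^k\chi_k(M-k+1)\,d_{k+2}(M-k+1).$$
Sum this over $M$. The left side is then at most $4\Lambda$. Each window $w$ counted by $N$ has $\chi_k(w)=1$ for some $k$, and so contributes a term $\eps^kd_{k+2}(w)$ on the right. Iterating (\ref{b}) up to the index $n+1$ gives
$$\eps^kd_{k+2}(w)\ge\eps^{n-1}Y-\sum_{l=1}^w\eps^l\Delta_{w-l}.$$
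Over all $w$, the subtracted terms total at most $\Lambda$. Hence
\begin{equation}\label{second}
\eps^{n-1}YN\le5\Lambda.
\end{equation}

Every integer $g$ with $|g|\le p-1$ satisfies $\beta^{g+1}+g/p\ge h$. For $g\ge0$ this is the definition of $h$. For $g=-j<0$ we have $p\ge2$, and the left side is at least $2^{j-1}-j/2\ge1/2\ge\beta\ge h$. Apply this to each $g_M$, and use (\ref{count}), (\ref{first}) and (\ref{second}):
$$\eps^{n-1}Y\big[(K-n+1)h-(n-1)\big]\le7\Lambda.$$
Since $(n-1)(1+h)\eps^{n-1}\le1$, it follows that
\begin{equation}\label{half}
(K\eta-1)Y_K\le7(Y_0-Y_K).
\end{equation}

Take $K=\lceil8/\eta\rceil$. Because $\eta\le2^{-n}$, we have $2n-2\le K\le8.25/\eta$. Then (\ref{half}) gives $Y_K\le Y_0/2$. The same argument applies from the start of any window, so $Y_k\le2\cdot2^{-k/K}Y_0$. Finally, $2^{-\eta/8.25}\le1-\eta/13$ for $0\le\eta\le1/4$.
\done

{\bf Proof of Theorem \ref{slide}(a):} Keep the notation above. Follow the trace of the set $S_1$ of window $M$, and put $t_1=Mp+\tau_1(M)$. The trace has at least two elements at time $t_1$. While it is consistent, it grows in every further $p$ steps. At time $t_0=t_1-(n-1)p$ it therefore contains an opposite pair, and hence a vertex with $z_j(t_0)\le0$.

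Put $f(t)=\|x(t)\|\one-z(t)\ge0$ and $\ell(t)=\|x(t)\|-\|x(t+1)\|$. An arc from $j$ to $i$ at step $t$ gives $f_i(t+1)+\ell(t)\ge\beta f_j(t)$. Chain these inequalities along a walk from the vertex just found, at time $t_0$, to the vertex of $S_1$, at time $t_1+1$. The first value of $f$ on this walk is at least $Y$. The last is the sum of $\ell(t)$ over the steps $t>t_1$ of window $M$. A step $t$ of window $M-l$ with $l\ge1$ has $t_1-t\ge l$. Thus
$$\sum_{l=0}^{n-1}\beta^l\Delta_{M-l}\ge\eta_0Y.$$
Summing over $M$ gives $(K-n+1)\eta_0Y\le2\Lambda$. As $\eta_0\le2^{-n}$, this implies (\ref{half}) with $\eta_0$ in place of $\eta$, and the proof ends as before.
\done

\subsection{Slow Sequences}

In this subsection $\beta\le1/3$. We choose the matrices step by step along one trajectory, starting from $x(0)=\one$. A lower bound on the norm of this trajectory is a lower bound on the norm of the matrix product.

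Say that $x\ne0$ has {\em profile} $(u_1,\dots,u_{n-1})$ if the agents can be listed as $i_1,\dots,i_n$ so that
$$|x_{i_n}|=\|x\|,\qquad |x_{i_l}|\ge(1-u_l)\|x\|\quad(l\in[n-1]).$$
Agent $i_n$ is the {\em leader}. Before each operation below, we scale and change signs so that $x\ge0$ and the leader has value $1$. These coordinates are kept for the whole operation. The {\em deficit} of agent $i$ is $1-x_i$.

We use the following rule repeatedly.
\begin{quote}
$(*)$ Suppose that an operation ends with deficits bounded by $u_1,\dots,u_n$ in some order, where $u_n=\min_lu_l<1$. Then it has multiplied the norm by at least $1-u_n$, and the new state has profile $(u_1,\dots,u_{n-1})$.
\end{quote}
Indeed, the new norm lies in $[1-u_n,1]$, so rescaling and taking moduli cannot increase a deficit. If the new leader is not the agent with bound $u_n$, the two can exchange their bounds.

In a {\em following step}, the leader keeps its value, and each other agent puts weight $\beta$ on itself and $1-\beta$ on the leader. This preserves the norm and multiplies the profile by $\beta$.

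In a {\em rotation}, we set $y_k=x_{i_{n+1-k}}$ and apply the matrix $\Pi L$ of Lemma \ref{realize} to $y$. Its graph is strongly connected and unbalanced. Up to order and signs, the new values are the entries of $Ly$. Since $m\ge3$, the block of row $n+1-l$ ends at an index at most $n+1-2l$. So the deficit of $(Ly)_{n+1-l}$ is at most
\begin{equation}\label{rot}
\beta u_{l-1}+(1-\beta)\max_{2l\le j\le n-1}u_j,\qquad l\in[n],
\end{equation}
where $u_0=2$ and an empty maximum is $0$.

\begin{lemma}\label{drift}
Let $C_0\ge2$ and $C=C_0/(1-\beta^{2p-1})$, and assume $C\eps\le2$. Take integers $0\le\theta_0\le\theta_1\le\dots\le p-1$, let $\theta_j=0$ for $j<0$, and put $s_j=jp+\theta_j$. Suppose that $x(0)$ has profile $u_l=C_0\eps^l$. Use rotations at the steps $s_0,s_1,\dots$ and following steps otherwise. Then window $j$ multiplies the norm by at least
$$1-C\eps^{n-1}\beta^{1+\theta_j-\theta_{j-n+1}}.$$
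For $j\ge n-2$, the state $x(s_j+1)$ has profile $u_l=(2+C\beta^{2p-1})\beta\eps^{l-1}$.
\end{lemma}

{\bf Proof:} Define $c_{j,0}=2$ for all $j\ge0$, $c_{0,l}=C_0$ for $l\ge1$, and
$$c_{j+1,l}=c_{j,l-1}+C(1-\beta)\beta^{(l+1)p-1},\qquad l\in[n].$$
The increments, summed over all $l\ge1$, total at most $C\beta^{2p-1}$. Thus $2\le c_{j,l}\le C$ always, and $c_{j,l}\le2+C\beta^{2p-1}$ when $l\le j$.

We claim that $x(s_j)$ has profile $u_l=c_{j,l}\beta^{s_j-s_{j-l}}$. This holds for $j=0$. Suppose it holds for $j$. Since $s_{j+1-l}-s_{j-2l}\ge(l+1)p$, the bound (\ref{rot}) is at most
$$c_{j+1,l}\,\beta^{s_j+1-s_{j+1-l}},\qquad l\in[n].$$
These numbers are nonincreasing in $l$ because $C\eps\le2$, and the last is at most $C\eps\beta<1$. Rule $(*)$ gives both assertions of the lemma for this $j$. The following steps up to time $s_{j+1}$ then give the claim for $j+1$.
\done

{\bf Proof of Theorem \ref{slide}(b):} Apply Lemma \ref{drift} with $x(0)=\one$, $C_0=2$ and all $\theta_j=0$. Here $C\le3$, so $C\eps\le1$. Any $p$ consecutive steps include a rotation.
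\done

The next lemma takes the profile left by a rotation at the last step of a window and restores the profile with which Lemma \ref{drift} begins.

\begin{lemma}\label{reset}
Let $p\ge6$, and suppose that the state at the start of a window has profile $u_l=3\beta\eps^{l-1}$. The next $2n-3$ windows can be chosen so that each has a strongly connected, unbalanced graph, each multiplies the norm by at least $1-24\eps^{n-1}$, and the final state has profile $u_l=24\eps^l$.
\end{lemma}

{\bf Proof:} Number these windows $w=1,\dots,2n-3$, and in window $w$ put $r=\lfloor(w-1)/2\rfloor$. At its start, the agents will be a leader $o$ and agents $v_0,\dots,v_{n-2}$ satisfying the following conditions.
\begin{enumerate}
\item[(i)] For $i\ge1$, the deficit of $v_i$ is at most $c_{w,i}\eps^i$.
\item[(ii)] The deficit of $v_0$ is at most $3\beta$. If $r\ge1$, it is also at most $c_{w,r}\eps^r$.
\end{enumerate}
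The constants are defined by $c_{w,0}=5$, $c_{1,i}=3$ for $i\ge1$, and
$$c_{w+1,i+1}=c^*_{w,i}+2^{-i-1},\qquad
c^*_{w,i}=\begin{cases}2c_{w,i},&i=r\ge1,\\c_{w,i},&\text{otherwise.}\end{cases}$$
The recursion preserves $w-i$, and $w-\lfloor(w-1)/2\rfloor$ takes each value at most twice. So a constant is doubled at most twice along the recursion, while its increments total less than $1$. All the constants therefore lie in $[3,24]$. Conditions (i) and (ii) hold for $w=1$ by hypothesis.

The window consists of $p$ following steps with leader $o$, modified in these ways.
\begin{itemize}
\item In the first step, $v_0$ takes the value $(1-\beta)x_{v_0}-\beta x_o$. If $r\ge1$, then $v_r$ takes the value $\beta x_{v_r}+\beta x_{v_0}+(1-2\beta)x_o$.
\item In the second step, each $v_i$ listens to $v_{2i+1}$ in place of $o$, if $v_{2i+1}$ exists. In the third step it does the same with $v_{2i+2}$.
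\item In the last step, $o$ takes the value $(1-\beta)x_o+\beta x_{v_r}$.
\end{itemize}
Assumption \ref{as} holds because $\beta\le1/3$. The second and third steps provide a path from every $v_i$ to $v_0$. The first and last steps provide a path from $v_0$ through $v_r$ to $o$. The last step has arcs from $o$ to all agents. The window graph is thus strongly connected. It is unbalanced because it has arcs of both signs from $o$ to $v_0$.

After the first step, (i) and (ii) bound the deficit of $v_i$ by $c^*_{w,i}\beta\eps^i$, including for $i=0$. The second and third steps each multiply this bound by $\beta$ and add at most $24\eps^{i+1}/\beta$ to its constant. Since $p\ge6$, we have $48\eps^{i+1}/\beta\le2^{-i-1}$, so the constant stays at most $c_{w+1,i+1}\le24$.

At the end of the window, $v_i$ therefore has deficit at most $c_{w+1,i+1}\eps^{i+1}$, and $o$ has the same value as $v_r$. As $24\eps<1$, the smallest of these bounds is that of $v_{n-2}$, which is at most $24\eps^{n-1}$. Rule $(*)$ gives the asserted bound on the norm, and leaves the bounds
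$$c_{w+1,i}\eps^i\quad(1\le i\le n-2)\qquad\text{and}\qquad c_{w+1,r+1}\eps^{r+1}.$$
Name the corresponding agents $v_1,\dots,v_{n-2}$ and $v_0$. Then (i) holds for the next window. So does (ii), since the next value of $r$ is $r$ or $r+1$, and $24\eps\le3\beta$. In the last window $r=n-2$, and the displayed bounds give the asserted final profile.
\done

{\bf Proof of Theorem \ref{block}(b):} Let $g$ attain the minimum in (\ref{eta}). If $g=0$ or $p\le5$, then $h\ge\min\{\beta,1/5\}\ge3\beta/5$, and Theorem \ref{slide}(b) gives $\rho^p\ge1-5\eta$.

Suppose now that $g\ge1$ and $p\ge6$. Put $H=\lfloor(p-1)/g\rfloor\ge1$, so that $H\ge p/(2g)$. Apply Lemma \ref{drift} with $C_0=24$, for which $C\le25$, during $H$ groups of $n-1$ windows. In the successive groups, let $\theta_j$ equal
$$g,\ 2g,\ \dots,\ (H-1)g,\ p-1.$$
Then $\theta_j-\theta_{j-n+1}\ge g$, so each window multiplies the norm by at least $1-25\eps^{n-1}\beta^{g+1}$. The final rotation is the last step of its window, and it leaves the profile $3\beta\eps^{l-1}$. Lemma \ref{reset} restores the profile $24\eps^l$. Repeat this cycle forever.

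Write each guaranteed factor as $1-a$. The average of $a$ over the windows of a cycle is at most
$$\eps^{n-1}\Big(25\beta^{g+1}+\frac{48}{H}\Big)\le96\eta.$$
Every $a$ is at most $25/3^6$, so $-\log(1-a)\le a/(1-a)\le1.04a$. Hence $\rho^p\ge e^{-100\eta}\ge1-100\eta$.
\done

\subsection{Proofs of the Corollaries}

{\bf Proof of Corollary \ref{size}:} Let $\beta\le1/3$. The upper bound on $1-\lambda$ follows from Theorem \ref{exact} and Theorem \ref{slide}(b) with $p=1$. The columns of $\xi'L=\lambda\xi'$ give $\xi_j\ge\beta\xi_{j-1}$ for $1<j<n$, and $(1+\beta)\xi_n\ge\beta\xi_{n-1}$. Thus $\xi'\one\le\frac{1+\beta}{1-\beta}\beta^{1-n}\xi_n$, and (\ref{flux}) gives the lower bound.

Let $\beta>1/3$, so that $m=2$ and $\alpha=1-\beta$. By (\ref{two}) and (\ref{flux}),
$$\xi_j/\mu\le\xi_{j-1}\le\xi_j/\mu+2\xi_n.$$
Hence $\mu^{-l}\xi_n\le\xi_{n-l}\le(2l+1)\mu^{-l}\xi_n$, and so $\mu^{1-n}\xi_n\le\xi'\one\le n^2\mu^{1-n}\xi_n$. Now use (\ref{flux}).
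\done

{\bf Proof of Corollary \ref{order}:} Write $\rho=\rho(n,\beta,p)$. Theorem \ref{slide}(b) gives $\rho^p\ge2/3$. By Theorem \ref{block}, $p(1-\rho)\asymp1-\rho^p\asymp\eta$, so it remains to estimate $h$. If $p\le1/\beta$, then $h=\beta$.

Otherwise put $q=\log_{1/\beta}p$, so that $1<q\le p$. The choice $g=\lceil q\rceil-1$ gives $h\le2q/p$. For the lower bound, note that $p(\beta^{g+1}+g/p)=g+\beta^{-(q-g-1)}$. If $g>q-1$, then $g\ge1$ and so $g\ge q/2$. If $g\le q-1$, the expression is at least $g+2^{q-g-1}\ge g+(q-g)/2\ge q/2$. Thus $h\ge q/(2p)$.
\done

\section{Discussions}\label{discuss}

The extremal sequence in Theorem \ref{exact} uses a single network, up to relabeling and sign changes of the agents. The switching is nevertheless essential.

Let $A$ be a fixed matrix that satisfies Assumption \ref{as} and has a strongly connected, unbalanced graph. Let $\pi$ be the stationary distribution of $|A|$. If $a_{ij}\ne0$ and $i\ne j$, then $\pi_j\ge\beta\pi_j+\beta\pi_i$. Hence $\min_i\pi_i\ge\mu^{n-1}/n$, where $\mu=\beta/(1-\beta)$. The vector $\frac12(\pi',\pi')'$ is stationary for $\bar A$, so (\ref{old}) shows that the gap between the rate of $A$ and $1$ is at least an absolute constant times $\beta^2\mu^{n-1}/n^2$.

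For $\beta\le1/3$, Corollary \ref{size} gives a switching sequence with gap at most $3\beta^n$. Thus, for fixed $\beta\le1/3$ and growing $n$, switching can make the gap exponentially smaller than that of every such fixed network.

\section{Conclusion}\label{ending}

For strongly connected, structurally unbalanced neighbor graphs, the best convergence rate that depends only on $n$ and $\beta$ has been found exactly. For windows of any length and $\beta\le1/3$, the gap between the best rate and $1$ has been found up to absolute constants, for both successive and sliding windows. We have not determined the exact rate for $p\ge2$. For $p\ge2$ and $1/3<\beta\le1/2$, our convergence guarantees hold, but we have not shown them to be sharp.

\begin{thebibliography}{99}

\bibitem{altafini} C. Altafini. Consensus problems on networks with antagonistic interactions. {\em IEEE Trans. Automat. Control}, 58(4), 2013.

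\bibitem{meng} Z. Meng, G. Shi, K. H. Johansson, M. Cao, and Y. Hong. Modulus consensus over networks with antagonistic interactions and switching topologies. arXiv:1402.2766, 2014.

\bibitem{lift} J. M. Hendrickx. A lifting approach to models of opinion dynamics with antagonisms. In {\em Proc. 53rd IEEE Conference on Decision and Control}, 2014.

\bibitem{xia} W. Xia, M. Cao, and K. H. Johansson. Structural balance and opinion separation in trust-mistrust social networks. {\em IEEE Trans. Control Netw. Syst.}, 3(1), 2016.

\bibitem{liu} J. Liu, X. Chen, T. Ba\c{s}ar, and M.-A. Belabbas. Exponential convergence of the discrete-time Altafini model. arXiv:1512.07150, 2015.

\bibitem{rai} A. V. Proskurnikov, G. C. Calafiore, and M. Cao. Recurrent averaging inequalities in multi-agent control and social dynamics modeling. arXiv:1910.14465, 2019.

\bibitem{wang} L. Wang, J. Liu, A. S. Morse, B. D. O. Anderson, and D. Fullmer. A generalized discrete-time Altafini model. arXiv:1802.08751, 2018.

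\bibitem{noot} A. Nedi\'c, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis. On distributed averaging algorithms and quantization effects. {\em IEEE Trans. Automat. Control}, 54(11), 2009.

\bibitem{ot} A. Olshevsky and J. N. Tsitsiklis. Convergence speed in distributed consensus and averaging. {\em SIAM J. Control Optim.}, 48(1), 2009.

\bibitem{ab} D. Angeli and P.-A. Bliman. Tight estimates for convergence of some non-stationary consensus algorithms. arXiv:0706.0630, 2007.

\bibitem{cma} M. Cao, A. S. Morse, and B. D. O. Anderson. Reaching a consensus in a dynamically changing environment (two parts). {\em SIAM J. Control Optim.}, 47(2), 2008.

\bibitem{nl} A. Nedi\'c and J. Liu. Lyapunov approach to consensus problems. arXiv:1407.7585, 2014.

\bibitem{cb} B. Charron-Bost. Geometric bounds for convergence rates of averaging algorithms. arXiv:2007.04837, 2020.

\bibitem{om} R. Ofir and A. S. Morse. On determining the convergence rate of an infinite product of stochastic matrices. arXiv:2607.03623, 2026.

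\bibitem{rs} G.-C. Rota and G. Strang. A note on the joint spectral radius. {\em Indag. Math.}, 22, 1960.

\bibitem{br} R. A. Brualdi and H. J. Ryser. {\em Combinatorial Matrix Theory}. Cambridge University Press, 1991.

\end{thebibliography}

\end{document}
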